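# Variable Selection using Nonstationary Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xi (2023) studies LASSO and adaptive LASSO when possibly nonstationary predictors are replaced by residuals from regressions on their own lags. The main theorem of that paper is sign consistency of adaptive LASSO with growing numbers of candidate and relevant predictors. I prove it by making two comparisons of the objective function, without a dual certificate, an auxiliary estimator, or a matrix inverse. For an outcome of bounded variance, the theorem holds with the original rates and constants, and two of its assumptions can be deleted. The proof also covers outcomes of growing variance, and LASSO with a fixed number of predictors. In these two cases the printed assumptions need a correction, as I show by counterexample.

**Keywords:** Adaptive LASSO, LASSO, Sign Consistency, Generated Regressors, Nonstationarity.

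## 1 Introduction

Many of the series used in forecasting have trends of unknown form. Xi (2023) removes them with the regression of Hamilton (2018) and applies a selection method to the residuals. Theorem 3 of that paper, its main theorem, states that adaptive LASSO (Zou, 2006) then finds the relevant predictors and their signs. It extends a result of Medeiros and Mendes (2016) for observed stationary predictors.

The only proof I know of is the original one. It starts from the two events of Zhao and Yu (2006), which come from solving the Karush–Kuhn–Tucker equations, and carries the detrending error through each event. Zhou et al. (2009) take the same route for weighted penalties, as do Sørensen et al. (2015) for mismeasured predictors. Its most economical form is the primal–dual witness method of Wainwright (2009); see Craig et al. (2025, Lemma B.5.11) and Mesforush and Parhi (2026) for recent versions. There one solves the problem restricted to the true support, extracts a subgradient, extends it to the other coordinates, verifies strict dual feasibility, and shows that the constructed solution is the only one.

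The proof here starts from an arbitrary minimizer. Regress the part of its fit that comes from irrelevant predictors on the relevant predictors, and exchange that part for its fitted value. Projection shortens the error in the fit, and the exchange saves more penalty than the noise can offset. So a minimizer uses no irrelevant predictor. Moving it slightly toward the true coefficient then bounds its error, which gives the signs. Only norm bounds on the design enter, so detrending is handled by the triangle and Cauchy–Schwarz inequalities. The one outside result used is Burkholder's martingale inequality.

Both comparisons have precedents. The exchange is a noisy, weighted version of the argument by which Tropp (2004) proves exact recovery for noiseless basis pursuit. Tropp (2006) treats noise by perturbing the restricted minimizer and using its subgradient equation. Fan and Li (2001) delete irrelevant coordinates once a convergence rate is known. The second comparison is the directional form of the usual basic inequality (Bühlmann and van de Geer, 2011). That large weights reduce the design requirement to an eigenvalue bound on the relevant block is already in Zhou et al. (2009). The contribution is to obtain the whole theorem from the two comparisons alone.

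The scope of the statement needs one comment. Xi (2023) describes the outcome as a stationary variable, without saying whether its variance may grow with the model. If it may not, I prove the theorem as printed, under fewer assumptions. If it may, the printed statement is false, and I prove it under a condition weaker than the one on which the original argument relies. The companion result for LASSO (Tibshirani, 1996) also needs a correction.

Section 2 recalls the detrending step, Section 3 states the theorems, and Section 4 states the counterexamples. The proof of the main theorem consists of Lemma 1 and Appendix A.2.

## 2 The Detrending Method

Fix a horizon $h$ and a lag length $p$. The cyclical component $x_{it}$ of a series $z_{it}$ is the error in its population linear forecast from

$$1,\ z_{i,t-h},\ \dots,\ z_{i,t-h-p+1}.$$

For example, if $z_{it}$ has a unit root and $h=p=1$, then $x_{it}=\Delta z_{it}-E\Delta z_{it}$. The estimate $\hat x_{it}$ is the OLS residual from the same regressors.

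Collect these variables in $T\times n$ matrices $X$ and $\hat X$, and put $V=\hat X-X$. A single subscript denotes a column, and $\|\cdot\|$ is the Euclidean norm. If $P_i$ is the projection on the regressors for series $i$, then

$$V_i=-P_iX_i. \tag{1}$$

For many stationary and nonstationary processes $\|V_i\|=O_p(1)$; see Xi (2023, Section 2) and Hamilton et al. (2026). The theorems use only the bounds on $V$ assumed below.

## 3 Theoretical Results

The model is $y_t=x_t'\beta_0+u_t$, or $Y=X\beta_0+U$. Let $S$ be the support of $\beta_0$, let $s=|S|\ge1$, and let $N$ be the complement of $S$. The blocks of $\Omega=E x_tx_t'$ carry the index 1 for $S$ and 2 for $N$. Given $\lambda>0$ and weights $w_i\ge0$, which may depend on the data, the estimator minimizes

$$Q(b)=\|Y-\hat Xb\|^2+\lambda\sum_{i=1}^n w_i|b_i|. \tag{2}$$

Call it *sign consistent* if, with probability approaching one (w.p.a. 1), every minimizer satisfies $\operatorname{sign}(b)=\operatorname{sign}(\beta_0)$. Since $\operatorname{sign}(0)=0$, this includes both conclusions of Xi's theorems: the selected set is $S$, and the signs on $S$ are correct. The assumptions keep the names they have in Xi (2023).

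### 3.1 LASSO with Fixed $n$

Here $w_i=1$, and $n$, $\beta_0$ and the process do not depend on $T$. Let $\nu\in\{-1,1\}^s$ list the signs of the relevant coefficients.

#### 3.1.1 Assumptions

**Assumption (DGP).** The process $(x_t,u_t)$ is weakly stationary with mean zero and finite variances. The matrix $\Omega$ is invertible and has unit diagonal.

**Assumption (DESIGN).** $T^{-1}X'X-\Omega\to_p0$.

**Assumption (IC).** $\|\Omega_{21}\Omega_{11}^{-1}\nu\|_\infty<1$.

**Assumption (ESTIMATION).** For some $\epsilon>0$ and every $i$, $\|V_i\|^2=O_p(T^{1/2-\epsilon})$.

Xi's DESIGN also places $\beta_0$ in an open parameter set. That requirement plays no role here.

#### 3.1.2 Result for LASSO

**Theorem 1.** *Assume DGP, DESIGN and IC. If $\lambda/T\to0$ and*

$$\|X'U\|+\sqrt T\max_i\|V_i\|=o_p(\lambda), \tag{3}$$

*then LASSO is sign consistent.*

Theorem 1 of Xi (2023) asserts this conclusion under ESTIMATION whenever $\sqrt T\ll\lambda\ll T$. Its proof takes $X'U=O_p(\sqrt T)$ for granted. Given that bound, (3) covers the whole asserted range when $\|V_i\|=O_p(1)$. Under ESTIMATION with $\epsilon<1/2$, it covers $T^{3/4-\epsilon/2}\ll\lambda\ll T$. Proposition 1 shows that this exponent cannot be lowered.

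### 3.2 Adaptive LASSO with Growing $n$

Now the process and the quantities $n$, $s$, $\beta_0$, $\beta_{\min}$, $\phi$ and $w_{\max}$ may depend on $T$. The constants $a\in(0,1)$, $m\ge2$, $c_m$, $c_w$ and $\beta_{\max}$ do not. I write $\phi$ for Xi's $\phi_{\min}$ and set

$$\delta=\lambda T^{(a-1)/2}.$$

#### 3.2.1 Assumptions

**Assumption (DGP′).** DGP holds, and

1. $\max_i T^{-1}\|X_i\|^2\to_p1$;
2. $E|x_{it}u_t|^m\le c_m$ for all $i$ and $t$;
3. $E[u_t\mid x_t,u_{t-1},x_{t-1},u_{t-2},\dots]=0$.

**Assumption (DESIGN′).** DESIGN holds, and

1. $0<\beta_{\min}<|\beta_{0,i}|<\beta_{\max}$ for $i\in S$;
2. the smallest eigenvalue of $\Omega_{11}$ exceeds $2\phi$, where $0<\phi<1$;
3. $\max_{i,j\in S}|T^{-1}X_i'X_j-Ex_{it}x_{jt}|\le\phi/s$ w.p.a. 1.

**Assumption (WEIGHTS).** For some $w_{\max}<T^{a/2}$, w.p.a. 1,

$$\min_{j\in N}w_j>c_wT^{a/2}\sqrt{s/\phi}\qquad\text{and}\qquad\sum_{i\in S}w_i^2<s\,w_{\max}^2 .$$

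Xi takes $c_w$ sufficiently large. Here it is any constant greater than 1.

**Assumption (REG).** (i) $n^{1/m}/\delta\to0$. (ii) $\lambda w_{\max}\sqrt s/(\phi\sqrt T)\to0$.

**Assumption (ESTIMATION′).** (i) $\max_i\|V_i\|=o_p(\delta)$. (ii) $\|\sum_{i\in S}V_i\|=o_p(\delta)$.

#### 3.2.2 Main Result

**Theorem 2.** *Assume DGP′, DESIGN′, WEIGHTS, REG(i), ESTIMATION′(i), and*

$$\beta_{\min}>\frac{\lambda}{T^{1-a/2}}\,\frac{\sqrt s}{\phi}. \tag{4}$$

*Adaptive LASSO is sign consistent in each of the following cases.*

*(A) $Ey_t^2$ is bounded in $T$, as it is when $y_t$ is one given stationary series.*

*(B) $Eu_t^2$ is bounded in $T$, and $\|V\beta_0\|=o_p(\delta\sqrt{s/\phi})$.*

Case (A) is Theorem 3 of Xi (2023) for an outcome of bounded variance, with REG(ii) and ESTIMATION′(ii) deleted.

Case (B) lets that variance grow. The original proof uses $\|U\|=O_p(\sqrt T)$ and $\|V\beta_0\|=o_p(\delta)$, so (B) tolerates a detrending error larger by the factor $\sqrt{s/\phi}$. Xi's Lemma 7 obtains its bound on $V\beta_0$ from ESTIMATION′(ii) through the inequality $\|V\beta_0\|\le\beta_{\max}\|\sum_{i\in S}V_i\|$. That inequality fails when the columns of $V$ cancel. Proposition 2 shows that the conclusion can then fail too.

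When $V=0$, the proof needs neither (A) nor (B). It therefore also gives the result of Medeiros and Mendes (2016) restated as Theorem 2 in Xi (2023).

## 4 Limits of the Printed Assumptions

In both examples $\hat X$ consists of actual OLS residuals with $h=p=1$. The errors $u_t$ are i.i.d., have unit variance, and are independent of the predictors.

**Proposition 1.** *For each $\epsilon\in(0,1/2)$ there is a model satisfying DGP, DESIGN, IC and ESTIMATION in which LASSO selects an irrelevant predictor w.p.a. 1 whenever $\sqrt T\le\lambda=o(T^{3/4-\epsilon/2})$.*

**Proposition 2.** *For each $c_w>1$ there is a sequence of models with $Ey_t^2\to\infty$, satisfying (4) and every assumption of Section 3.2.1, in which adaptive LASSO selects an irrelevant predictor w.p.a. 1.*

The constructions are in Appendix B. The proofs of the theorems do not use them.

## 5 Conclusion

Selection after detrending succeeds when the relevant predictors supply fitted values at a lower penalty than the irrelevant ones. The irrepresentable condition ensures this for LASSO, and the weights ensure it for adaptive LASSO. A single projection turns either statement into exclusion of the irrelevant predictors.

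## Appendix

## A Proofs

Write $b=b_S+b_N$ for the decomposition into vectors supported on $S$ and on $N$. Put $d=b-\beta_0$ and $e=Y-\hat X\beta_0=U-V\beta_0$. Then

$$Q(b)=\|e\|^2+\|\hat Xd\|^2-2e'\hat Xd+\lambda\sum_i w_i|b_i|. \tag{5}$$

**Lemma 1 (Exchange).** *Let $\Pi$ be the orthogonal projection on the span of $\{\hat X_i:i\in S\}$. Given $b$, choose $c$ supported on $S$ with $\hat Xc=\Pi\hat Xb_N$. Then*

$$Q(b_S+c)-Q(b)\le2e'\hat X(b_N-c)+\lambda\sum_{i\in S}w_i\big(|b_i+c_i|-|b_i|\big)-\lambda\sum_{j\in N}w_j|b_j| .$$

*Proof.* Passing from $b$ to $b_S+c$ replaces $\hat Xd$ by $\Pi\hat Xd$, so the quadratic term in (5) does not increase. The right side is the change in the other terms. ∎

### A.1 Proof of Theorem 1

By (3), $\|V_i\|=o_p(\lambda/\sqrt T)=o_p(\sqrt T)$. Hence $\hat\Omega=T^{-1}\hat X'\hat X\to_p\Omega$. Since $\|U\|=O_p(\sqrt T)$,

$$\hat X'e=X'U+V'U-\hat X'V\beta_0=o_p(\lambda).$$

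Let $b$ be a minimizer. The inequality $Q(b)\le Q(\beta_0)$ gives

$$T\,d'\hat\Omega d\le\big(2\|\hat X'e\|+\lambda\sqrt n\big)\|d\|,$$

so $d=O_p(\lambda/T)=o_p(1)$, uniformly over minimizers.

Omitting zero blocks, the vector in Lemma 1 is $c=\hat\Omega_{11}^{-1}\hat\Omega_{12}b_N=o_p(1)$. Thus $b_S$ and $b_S+c$ both have sign vector $\nu$ w.p.a. 1, and the lemma gives

$$0\le2e'\hat X(b_N-c)+\lambda\nu'c-\lambda\|b_N\|_1\le-\lambda\big(1-\|\Omega_{21}\Omega_{11}^{-1}\nu\|_\infty-o_p(1)\big)\|b_N\|_1 .$$

By IC, $b_N=0$ w.p.a. 1. ∎

### A.2 Proof of Theorem 2

Put $\rho=\delta\sqrt{s/\phi}$ and $\kappa=\sqrt{T\phi}$, so that $\kappa\rho=\delta\sqrt{Ts}$. In this notation WEIGHTS and (4) give, w.p.a. 1,

$$\lambda\|w_S\|<\kappa\rho,\qquad\min_{j\in N}\lambda w_j>c_w\rho\sqrt T,\qquad\rho/\kappa<\beta_{\min}. \tag{6}$$

**Lemma 2.** *Uniformly in $i\le n$ and in vectors $c$ supported on $S$:*

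*(i) $\|\hat X_i\|\le(1+o_p(1))\sqrt T$ and $\|\hat Xc\|\ge(1-o_p(1))\kappa\|c\|$;*

*(ii) $|\hat X_i'U|=o_p(\delta\sqrt T)$;*

*(iii) $\|V\beta_0\|=o_p(\rho)$.*

*Proof.* (i) The bounds hold for $X$, by DGP′ and because DESIGN′ gives, w.p.a. 1,

$$T^{-1}\|Xc\|^2\ge2\phi\|c\|^2-(\phi/s)\|c\|_1^2\ge\phi\|c\|^2 .$$

ESTIMATION′(i) gives $\|V_i\|=o_p(\delta)$ and $\|Vc\|\le o_p(\delta\sqrt s)\|c\|$. These are negligible, since $\delta\sqrt s\le\rho<\beta_{\max}\kappa\le\beta_{\max}\sqrt T$.

(ii) Burkholder's (1973) inequality states that martingale differences $D_t$ satisfy $E|\sum_t D_t|^m\le C_mE(\sum_t D_t^2)^{m/2}$, with $C_m$ depending only on $m$. Apply it to $D_t=x_{it}u_t$, use Jensen's inequality, and sum over $i$:

$$E\max_i|X_i'U|^m\le nC_mc_mT^{m/2}.$$

By REG(i), $\max_i|X_i'U|=o_p(\delta\sqrt T)$. Next, DGP′ gives $Ey_t^2=\beta_0'\Omega\beta_0+Eu_t^2$, so $Eu_t^2$ is bounded in both cases. Therefore $|V_i'U|\le\|V_i\|\|U\|=o_p(\delta\sqrt T)$.

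(iii) This is assumed in case (B). In case (A), $2\phi\|\beta_0\|^2\le Ey_t^2=O(1)$, so $\|V\beta_0\|\le o_p(\delta\sqrt s)\|\beta_0\|=o_p(\rho)$. ∎

*Proof of Theorem 2.* Fix $\theta$ with $1<\theta<\min(2,c_w)$. By Lemma 2(ii) and (iii), uniformly in $v\in\mathbb R^n$,

$$|e'\hat Xv|\le o_p(\delta\sqrt T)\|v\|_1+o_p(\rho)\|\hat Xv\| .$$

Combine this with (6) and Lemma 2(i). W.p.a. 1, for all $c$ supported on $S$ and all $j\in N$,

$$2|e'\hat Xc|+\lambda\sum_{i\in S}w_i|c_i|\le(1+o_p(1))\kappa\rho\|c\|+o_p(\rho)\|\hat Xc\|\le\theta\rho\|\hat Xc\|, \tag{7}$$

$$2|e'\hat X_j|+\theta\rho\|\hat X_j\|\le(\theta+o_p(1))\rho\sqrt T<\lambda w_j . \tag{8}$$

Work on this event, and let $b$ be any minimizer.

*First comparison.* Take $c$ from Lemma 1. Since $\hat Xc$ is a projection of $\hat Xb_N$, we have $\|\hat Xc\|\le\sum_{j\in N}\|\hat X_j\||b_j|$. Lemma 1 and (7) give

$$0\le Q(b_S+c)-Q(b)\le\sum_{j\in N}\big(2|e'\hat X_j|+\theta\rho\|\hat X_j\|-\lambda w_j\big)|b_j| .$$

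Every coefficient in the sum is negative by (8). Hence $b_N=0$.

*Second comparison.* Now $d=b-\beta_0$ is supported on $S$. For $\tau>0$, (5) and (7) give

$$0\le\frac{Q(b-\tau d)-Q(b)}{\tau}\le-(2-\tau)\|\hat Xd\|^2+\theta\rho\|\hat Xd\| .$$

Letting $\tau\downarrow0$ yields $\|\hat Xd\|\le\theta\rho/2$. By Lemma 2(i) and (6), w.p.a. 1,

$$\|b-\beta_0\|\le\big(\theta/2+o_p(1)\big)\rho/\kappa<\beta_{\min}.$$

So every relevant coefficient is nonzero and has the correct sign. ∎

## B Counterexamples

A fair sign is a variable equal to $\pm1$ with equal probabilities. Both proofs use the fact that a minimizer of (2) satisfies

$$2|\hat X_i'(e-\hat Xd)|\le\lambda w_i\quad\text{for every }i, \tag{9}$$

since otherwise a small change in $b_i$ would lower $Q$.

### B.1 Proof of Proposition 1

*The model.* Put $H=3/4-\epsilon/2$. Let $G_t$ be fractional Gaussian noise (Mandelbrot and Van Ness, 1968). This is a stationary standard Gaussian sequence with $\operatorname{Var}(\sum_{t=1}^TG_t)=T^{2H}$ and autocorrelations $r_k=O(k^{2H-2})$.

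Let $\eta_t$ be i.i.d. signs with mean $1/2$, and let $z_0$ and the $u_t$ be fair signs. All of these are independent of one another and of $G$. Define $z_t$ for all integers $t$ by

$$z_tz_{t-1}=\eta_t\operatorname{sign}(G_t).$$

Each $z_t$ is a fair sign independent of $(\eta,G)$, so the process is strictly stationary. It satisfies $Ez_tz_{t-1}=0$ and $|Ez_tz_{t-k}|\le2^{-k}$. In particular its sample mean is $O_p(T^{-1/2})$.

Take the predictors $z_{1t}=z_t$ and $z_{2t}=z_{t-1}$, and let $y_t=z_t+u_t$. The population detrending coefficients vanish. Hence $x_{it}=z_{it}$, $\beta_0=(1,0)'$ and $\Omega=I$, and DGP and IC hold.

*Detrending errors.* We isolate the linear part of $\operatorname{sign}(G_t)$, as in Taqqu (1975). The sequence $\operatorname{sign}(G_t)-\sqrt{2/\pi}\,G_t$ has autocovariances $(2/\pi)(\arcsin r_k-r_k)=O(|r_k|^3)$, which are summable. The variables $(\eta_t-\frac12)\operatorname{sign}(G_t)$ are uncorrelated. Therefore

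$$\sum_tz_tz_{t-1}=(2\pi)^{-1/2}\sum_tG_t+O_p(\sqrt T).$$

DESIGN follows. Each detrending regression has intercept $O_p(T^{-1/2})$ and a slope $\hat\alpha_i$ for which $T^{1-H}\hat\alpha_i$ has a nondegenerate normal limit. Thus $\|V_i\|^2=O_p(T^{2H-1})=O_p(T^{1/2-\epsilon})$, which is ESTIMATION.

*Failure of selection.* We have $e=U-V_1$, where $-V_1$ equals $\hat\alpha_1X_2$ plus a constant vector. Residuals are orthogonal to their regressors, and $U$ is independent of $\hat X$. Hence

$$\hat X_1'e=O_p(\sqrt T),\qquad\hat X_2'e=\hat\alpha_1\|\hat X_2\|^2+O_p(\sqrt T).$$

So $T^{-H}\hat X_2'e$ has a nondegenerate normal limit.

Suppose a minimizer has $b_2=0$. Then (9) with $i=1$ gives $Td_1=O_p(\lambda)$, and (9) with $i=2$ gives $\hat X_2'e=O_p(\lambda)=o_p(T^H)$. This can happen only with probability tending to zero. ∎

### B.2 Proof of Proposition 2

*The model.* Let $s$ be even with $s\sim T^{1/10}$. Put $n=s+1$, $\gamma=s/\sqrt T$ and $\sigma_i=(-1)^i$. Let

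$$g_t=\sqrt2\cos(2\pi t/T+\omega),$$

with $\omega$ uniform on $[0,2\pi]$. For each $T\ge3$ this process is stationary, with $\sum_{t=1}^Tg_t=0$ and $\|g\|^2=T$. Let $\zeta_{it}$ and $u_t$ be independent fair signs, independent of $\omega$. Set

$$x_{it}=\sigma_i\big(\gamma g_t+\sqrt{1-\gamma^2}\,\zeta_{it}\big)\quad(i\le s),\qquad x_{nt}=(g_t+\zeta_{nt})/\sqrt2 .$$

These are the cyclical components of the unit-root series defined by $z_{i0}=0$ and

$$\Delta z_{it}=T+x_{it}\quad(i\le s),\qquad\Delta z_{nt}=x_{nt}.$$

Take $\beta_{0,i}=\sigma_i$ for $i\le s$ and $\beta_{0,n}=0$, so that $Ey_t^2\sim s$. Choose

$$a=\tfrac12,\quad m=2,\quad\phi=\tfrac14,\quad\beta_{\min}=\tfrac12,\quad\beta_{\max}=w_{\max}=2,\quad\delta=s^{5/4},\quad\lambda=\delta T^{1/4}.$$

The weights are $w_i=1$ for $i\le s$ and $w_n=3c_wT^{1/4}\sqrt s$.

The matrix $\Omega$ is invertible with unit diagonal, and the eigenvalues of $\Omega_{11}$ are at least $1-\gamma^2$. Each entry of $T^{-1}X'X-\Omega$ has mean square $O(1/T)$, so this matrix has Frobenius norm $O_p(s/\sqrt T)=o_p(1/s)$. Hence DGP′ and DESIGN′ hold. Substitution verifies WEIGHTS, REG and (4) for large $T$.

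*Detrending errors.* Let $P$ project on the constant and the linear trend. For $i\le s$ we have $z_{i,t-1}/T=t+O(1)$ uniformly, so $P_i-P$ has operator norm $O(1/T)$. By (1) and $E\|P\zeta_i\|^2=2$,

$$V_i=-\sigma_i\gamma Pg+R_i,\qquad\sum_{i\le s}\|R_i\|=O_p(s). \tag{10}$$

For the last series, $z_{nT}=O_p(\sqrt T)$. Its centered lag is a sinusoid with amplitude of exact order $T$ plus a centered random walk, and so has norm of exact order $T^{3/2}$ in probability. With $\bar z_n$ the mean of the lag,

$$\sum_t(z_{n,t-1}-\bar z_n)x_{nt}=\tfrac12\big(z_{nT}^2-\|X_n\|^2\big)-\bar z_nz_{nT}=O_p(T^{3/2}).$$

The projections of $X_n$ on the constant and on the centered lag thus both have norm $O_p(1)$. Hence $\|V_n\|=O_p(1)$.

Since $\gamma\|g\|=s$ and $\sum_{i\le s}\sigma_i=0$, both $\max_i\|V_i\|$ and $\|\sum_{i\le s}V_i\|$ are $O_p(s)=o_p(\delta)$. So both parts of ESTIMATION′ hold. In $V\beta_0$, however, the leading terms of (10) add up:

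$$\|V\beta_0+s\gamma Pg\|=O_p(s).$$

*Failure of selection.* A Riemann sum gives $\|Pg\|^2/T\to6\pi^{-2}\sin^2\omega$, which is positive almost surely. Also $\hat X_n'Pg=\|Pg\|^2/\sqrt2+O_p(\sqrt T)$ and $\hat X_n'U=O_p(\sqrt T)$. Therefore

$$\frac{\hat X_n'e}{s^2\sqrt T}\to_p\frac{6\sin^2\omega}{\sqrt2\,\pi^2}>0 . \tag{11}$$

Suppose a minimizer has $b_n=0$. Parts (i) and (ii) of Lemma 2 still apply, because they use (A) or (B) only to bound $Eu_t^2$. From $Q(b)\le Q(\beta_0)$ we obtain

$$\|\hat Xd\|\le2\|V\beta_0\|+O_p(\rho)=O_p(s^2),\qquad\|d\|_1=O_p(s^{5/2}/\sqrt T).$$

The bounds above give $\max_{i\le s}|\hat X_n'\hat X_i|=O_p(s\sqrt T)$, so $\hat X_n'\hat Xd=O_p(s^{7/2})$. Finally, $\lambda w_n=O(s^{7/4}\sqrt T)$. Both quantities are negligible relative to $s^2\sqrt T$. Thus (11) contradicts (9) with $i=n$, except on an event whose probability tends to zero. ∎

## References

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

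Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability*, 1(1):19–42.

Craig, E., Chatterjee, S., and Tibshirani, R. (2025). Supervised learning with in-context prediction. arXiv:2512.09912.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96(456):1348–1360.

Hamilton, J. D. (2018). Why you should never use the Hodrick–Prescott filter. *Review of Economics and Statistics*, 100(5):831–843.

Hamilton, J. D., Ma, X., and Xi, J. (2026). Principal component analysis for a mix of stationary and nonstationary variables. *Journal of Econometrics*, 258.

Mandelbrot, B. B. and Van Ness, J. W. (1968). Fractional Brownian motions, fractional noises and applications. *SIAM Review*, 10(4):422–437.

Medeiros, M. C. and Mendes, E. F. (2016). $\ell_1$-regularization of high-dimensional time-series models with non-Gaussian and heteroskedastic errors. *Journal of Econometrics*, 191:255–271.

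Mesforush, S. and Parhi, R. (2026). Lasso universality under linearly dependent covariates in the sparse regime. arXiv:2608.08390.

Sørensen, Ø., Frigessi, A., and Thoresen, M. (2015). Measurement error in Lasso: impact and likelihood bias correction. *Statistica Sinica*, 25:809–829.

Taqqu, M. S. (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 31:287–302.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, 58(1):267–288.

Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50(10):2231–2242.

Tropp, J. A. (2006). Just relax: convex programming methods for identifying sparse signals in noise. *IEEE Transactions on Information Theory*, 52(3):1030–1051. Corrigendum, 2009.

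Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202.

Xi, J. (2023). Machine learning using nonstationary data. Working paper, University of California, San Diego, November 4.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7:2541–2563.

Zhou, S., van de Geer, S., and Bühlmann, P. (2009). Adaptive Lasso for high dimensional regression and Gaussian graphical modeling. arXiv:0903.2515.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101(476):1418–1429.
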